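# Gridge approximation and the divergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gridge approximation, or projection pursuit, builds a sum of planar waves one term at a time, always adding the wave that best fits the current residual. Maiorov, Oskolkov and Temlyakov proved that in $\mathcal L^2$ of the $d$-dimensional ball, $N$ steps achieve the order of best polynomial approximation of degree $N^{1/(d-1)}$, provided the best approximations satisfy a doubling condition.

We give a short, self-contained proof of this theorem and of its version for polynomial profiles. The main estimate follows from the divergence theorem and a dimension count. Radon inversion, Gegenbauer polynomials, spherical harmonics and non-linear difference equations are not needed.

## 0.1 Planar waves and polynomials. Gridge processes

Fix $d\ge2$. Let $\mathcal B$ and $\mathcal S$ be the unit ball and the unit sphere in $\mathbb R^d$, with normalized Lebesgue measures $\mu(d\mathbf x)$ and $\mu(d\boldsymbol\theta)$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal L^2(\mathcal B)$, real or complex. For $M\ge0$, let $\mathcal P^{d,M}$ be the space of polynomials in $d$ variables of degree $\le M$, let $P_M$ be the orthogonal projection onto it, and put

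$$E_M[f]:=\|f-P_Mf\|.$$

Thus $E_M=E_{\lfloor M\rfloor}$. A *planar wave* is a function $W(\mathbf x\cdot\boldsymbol\theta)\in\mathcal L^2(\mathcal B)$, with *direction* $\boldsymbol\theta\in\mathcal S$ and *profile* $W$.

The *gridge process*, introduced by Friedman and Stuetzle [3] as projection pursuit, generates the residuals

$$
\begin{gathered}
f_0:=f,\qquad f_{N+1}:=f_N-W_N(\mathbf x\cdot\boldsymbol\theta_N),\\
(\boldsymbol\theta_N,W_N)\in\arg\min_{\boldsymbol\theta,\,W}\|f_N-W(\mathbf x\cdot\boldsymbol\theta)\|.
\end{gathered}\tag{1}
$$

Any sequence of choices of minimizers is called a *branch*. Its errors are $\mathcal R^{\rm gr}_N[f]:=\|f_N\|$.

The following theorem is the main result of Maiorov, Oskolkov and Temlyakov [7].

**Theorem 1** *Let $f\in\mathcal L^2(\mathcal B)$ and $E_M[f]=O(E_{2M}[f])$, $M\to\infty$. Then along every branch of (1)*

$$\mathcal R^{\rm gr}_N[f]=O\left(E_{N^{1/(d-1)}}[f]\right),\qquad N\to\infty.$$

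The hypothesis means that the ratios $E_M[f]/E_{2M}[f]$ are defined and bounded, so $f$ is not a polynomial. This convention is implicit in [7], where logarithms of such ratios are taken. Remark 3 shows that it is necessary and treats polynomial targets.

For a general dictionary, the pure greedy algorithm may converge no faster than $N^{-1/2}$ even on a sum of two dictionary elements [2]. Theorem 1 shows that planar waves attain arbitrarily high power rates on sufficiently smooth targets. On the class $E_M[f]=O(M^{-r})$ it gives the order $N^{-r/(d-1)}$, which no choice of $N$ planar waves can improve for the whole class [6].

The *polynomial gridge process* is (1) with the profile on step $N$ restricted to polynomials of degree $\le N$. We again write $f_N$ for its residuals, and put $\mathcal R^{\rm gp}_N[f]:=\|f_N\|$. Our argument proves the second theorem of [7] together with the first.

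**Theorem 2** *Under the hypothesis of Theorem 1, along every branch of the polynomial gridge process*

$$\mathcal R^{\rm gp}_N[f]=O\left(E_{N^{1/(d-1)}}[f]\right),\qquad N\to\infty.$$

The only earlier proof known to us is that of [7]. We keep two of its ideas: the best direction is compared with an average direction, and $E_M[f_N]$ does not increase with $N$ (*shrinkage*). Each of its three technical parts is replaced.

First, [7] quotes the expansion of a function into Gegenbauer planar waves, with its Parseval identity, from Petrushev [9]. This is a form of the singular value decomposition of the Radon transform, see [5], [1]. Xu's short derivation [12] uses an explicit basis made of Jacobi polynomials and spherical harmonics, together with their normalizing constants. We need only one inequality from this theory, and we prove it directly, without special functions (Lemma 2).

Second, shrinkage is obtained in [7] by a computation with Dirichlet kernels on the sphere. Here it follows because two orthogonal projections commute.

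Third, [7] extracts the rate from non-linear difference equations, with an additional argument for polynomial profiles. We hold the degree $M$ fixed over a block of steps. This gives one linear recursion for both processes.

Section 0.2 describes the projection onto planar waves, Section 0.3 contains the main estimate, and Section 0.4 proves the theorems. The citations in these sections serve only as credit; no cited result is used in the proofs.

## 0.2 Means over slices. Radon compass

Let $A_{\boldsymbol\theta}h$ be the function obtained by replacing $h$, on each slice $\{\mathbf x\in\mathcal B:\mathbf x\cdot\boldsymbol\theta=t\}$, by its mean over that slice. By Fubini's theorem, $A_{\boldsymbol\theta}$ is the orthogonal projection onto the planar waves of direction $\boldsymbol\theta$. The function $\boldsymbol\theta\mapsto\|A_{\boldsymbol\theta}h\|^2$ is the *Radon compass* of [7]. It is continuous, since rotations act continuously on $\mathcal L^2(\mathcal B)$.

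From now on $M$ is a non-negative integer. The next observation is known: it appears in the proof of [12, Proposition 5.3], which extends a formula of Marr [8].

**Lemma 1** *If $p\in\mathcal P^{d,M}$, then $A_{\boldsymbol\theta}p$ is a polynomial of degree $\le M$ in $\mathbf x\cdot\boldsymbol\theta$, and*

$$(A_{\boldsymbol\theta}p)(\boldsymbol\theta)=p(\boldsymbol\theta).\tag{2}$$

*Moreover, $A_{\boldsymbol\theta}P_M=P_MA_{\boldsymbol\theta}$.*

*Proof.* After a rotation, $\boldsymbol\theta=(1,0,\dots,0)$. Write $\mathbf x=(t,\mathbf z)$ with $\mathbf z\in\mathbb R^{d-1}$. The slice at height $t$ is a ball of radius $\sqrt{1-t^2}$, so

$$A_{\boldsymbol\theta}(t^k\mathbf z^\alpha)=c_\alpha\,t^k(1-t^2)^{|\alpha|/2},$$

where $c_\alpha$ is the mean of $\mathbf z^\alpha$ over the unit ball of $\mathbb R^{d-1}$. Since $c_\alpha=0$ for odd $|\alpha|$, the right side is a polynomial of degree $\le k+|\alpha|$. At $t=1$ it equals $1$ if $\alpha=0$ and $0$ otherwise, which is the value of $t^k\mathbf z^\alpha$ at $\boldsymbol\theta$.

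Finally, $A_{\boldsymbol\theta}$ is self-adjoint and preserves $\mathcal P^{d,M}$. Hence it also preserves the orthogonal complement, and commutes with $P_M$. ∎

## 0.3 Boundary values. Lower bound for the compass

**Lemma 2** *For every $p\in\mathcal P^{d,M}$,*

$$\|p\|^2\le(M+1)^{d-1}\int_{\mathcal S}\|A_{\boldsymbol\theta}p\|^2\,\mu(d\boldsymbol\theta).$$

*Proof.* Let $\mathcal V_0$ be the constants, and let $\mathcal V_n$ be the orthogonal complement of $\mathcal P^{d,n-1}$ in $\mathcal P^{d,n}$. These spaces are mutually orthogonal. They are invariant under rotations and, by Lemma 1, under every $A_{\boldsymbol\theta}$. By Pythagoras' theorem we may therefore assume that $p\in\mathcal V_n$ for some $n\le M$. The dimension $\lambda_n$ of $\mathcal V_n$ is the number of monomials of degree exactly $n$, so $\lambda_n\le(M+1)^{d-1}$.

For $q\in\mathcal V_n$, the polynomial $\mathbf x\cdot\nabla q-nq$ has degree less than $n$, and so is orthogonal to $q$. Put $\kappa:=1+2n/d$. Since $|\mathcal S|=d\,|\mathcal B|$, the divergence theorem gives

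$$
\int_{\mathcal S}|q|^2\,\mu(d\boldsymbol\theta)
=\frac1d\int_{\mathcal B}\operatorname{div}\left(|q|^2\mathbf x\right)\mu(d\mathbf x)
=\|q\|^2+\frac2d\operatorname{Re}\langle\mathbf x\cdot\nabla q,q\rangle
=\kappa\|q\|^2.\tag{3}
$$

Let $q_1,\dots,q_{\lambda_n}$ be any orthonormal basis of $\mathcal V_n$. By the Cauchy–Schwarz inequality and its equality case,

$$\max_{q\in\mathcal V_n,\ \|q\|=1}|q(\boldsymbol\theta)|^2=\sum_{j=1}^{\lambda_n}|q_j(\boldsymbol\theta)|^2.\tag{4}$$

The left side is constant on $\mathcal S$, by rotation invariance. The right side has mean $\kappa\lambda_n$, by (3). Hence $|q(\boldsymbol\theta)|^2\le\kappa\lambda_n\|q\|^2$ for all $q\in\mathcal V_n$ and $\boldsymbol\theta\in\mathcal S$. Taking $q=A_{\boldsymbol\theta}p$ and using (2), we obtain

$$|p(\boldsymbol\theta)|^2\le\kappa\lambda_n\|A_{\boldsymbol\theta}p\|^2.$$

Integrate over $\mathcal S$, apply (3) to the left side, and cancel $\kappa$. ∎

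The multiplier $\mathbf x\cdot\nabla$ is familiar from Rellich's identity [10], and averaging (4) is a standard device from the theory of zonal harmonics [11, Ch. IV, §2]. Identity (3) itself is known: in the proof of [12, Proposition 3.1] it is read off from the explicit basis.

## 0.4 Shrinkage and linear recursion

**Lemma 3** *Let $f\in\mathcal L^2(\mathcal B)$. For every branch of either process and all integers $0\le M\le m\le N$,*

$$\|f_N\|^2\le E_M^2[f]+\exp\left(-\frac{N-m}{(M+1)^{d-1}}\right)\|f_m\|^2.\tag{5}$$

*Proof.* By Lemma 1, $A_{\boldsymbol\theta}P_k$ is the orthogonal projection onto the polynomials of degree $\le k$ in $\mathbf x\cdot\boldsymbol\theta$. Thus $f_{k+1}=(I-Q_k)f_k$, where $Q_k=A_{\boldsymbol\theta_k}$ for the process (1) and $Q_k=A_{\boldsymbol\theta_k}P_k$ for the polynomial process. In both cases $Q_k$ is an orthogonal projection commuting with $P_M$, so

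$$E_M[f_{k+1}]=\|(I-Q_k)(I-P_M)f_k\|\le E_M[f_k],\qquad k\ge0.$$

This is shrinkage. It implies

$$\|P_Mf_k\|^2\ge\|f_k\|^2-E_M^2[f].\tag{6}$$

For $k\ge M$ and any $\boldsymbol\theta$, the wave $A_{\boldsymbol\theta}P_Mf_k$ is admissible on step $k$ of either process. It is an orthogonal projection of $f_k$, so the greedy choice gives

$$\|f_{k+1}\|^2\le\|f_k\|^2-\|A_{\boldsymbol\theta}P_Mf_k\|^2.$$

Average over $\boldsymbol\theta$, and use Lemma 2 and (6):

$$\|f_{k+1}\|^2-E_M^2[f]\le\left(1-\frac1{(M+1)^{d-1}}\right)\left(\|f_k\|^2-E_M^2[f]\right).\tag{7}$$

The first factor on the right is non-negative. Iterating over $k=m,\dots,N-1$ and using $1-u\le e^{-u}$ proves (5). ∎

Inequality (7) is a linear weakening of the recursion (31) in [7]. Contractions of this kind are standard for greedy and randomized subspace correction, see [4].

*Proof of Theorems 1 and 2.* Put $\varepsilon_M:=E_M[f]>0$. Choose $K\ge1$ and an integer $M_0\ge1$ such that $\varepsilon_M^2\le K\varepsilon_{2M}^2$ for $M\ge M_0$. Fix $L=2^s$, with $s$ a positive integer so large that $e^{-L/2}\le1/(2K)$. Define

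$$\nu(M):=LM^{d-1},\qquad r(M):=\|f_{\nu(M)}\|^2/\varepsilon_M^2.$$

For $M\ge M_0$ we have $\nu(M)\ge M$ and

$$\nu(2M)-\nu(M)\ge\tfrac12\nu(2M)\ge\tfrac L2(M+1)^{d-1}.$$

So (5), with $m=\nu(M)$ and $N=\nu(2M)$, yields

$$r(2M)\le K\left(1+e^{-L/2}r(M)\right)\le K+\tfrac12r(M).$$

By induction, $r(M)\le C:=\max\left(2K,\|f\|^2/\varepsilon_{M_0}^2\right)$ for $M=M_0,2M_0,4M_0,\dots$

Given $N\ge\nu(M_0)$, take $M$ in this sequence with $\nu(M)\le N<\nu(2M)$. Then $N^{1/(d-1)}\le2^{s+1}M$. Since both $\|f_N\|$ and $\varepsilon_M$ are non-increasing,

$$\|f_N\|^2\le C\varepsilon_M^2\le CK^{s+1}\varepsilon_{2^{s+1}M}^2\le CK^{s+1}\varepsilon_{N^{1/(d-1)}}^2.$$

This proves both theorems, with a constant independent of the branch. ∎

The first two remarks below recover the supplementary estimates of [7].

**Remark 1.** The last proof applies unchanged to any positive non-increasing majorant $\varepsilon_M\ge E_M[f]$ with $\varepsilon_M=O(\varepsilon_{2M})$. The errors of both processes are then $O(\varepsilon_{\lfloor N^{1/(d-1)}\rfloor})$.

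**Remark 2.** Suppose that $E_M[f]=O(e^{-M^\alpha})$ with $\alpha>0$. Take $m=M=\lfloor N^{1/(\alpha+d-1)}\rfloor$ in (5). Both $M^\alpha$ and $(N-M)/(M+1)^{d-1}$ are asymptotic to $N^\gamma$, where $\gamma=\alpha/(\alpha+d-1)$. Hence for every $0<c<1/2$,

$$\mathcal R^{\rm gr}_N[f]+\mathcal R^{\rm gp}_N[f]=O\left(e^{-cN^\gamma}\right).$$

**Remark 3.** If $f\in\mathcal P^{d,M}$, then (5) gives geometric convergence. Reading the hypothesis of Theorem 1 as "$0=O(0)$" would assert termination in finitely many steps, and this can fail.

To see this, let $v_{\boldsymbol\theta}(\mathbf x):=(d+2)(\mathbf x\cdot\boldsymbol\theta)^2-1$. This polynomial is even and has mean zero, so it lies in $\mathcal V_2$. Its multiples are the only waves of direction $\boldsymbol\theta$ in $\mathcal V_2$. By (2),

$$A_{\boldsymbol\theta}g=\frac{g(\boldsymbol\theta)}{d+1}\,v_{\boldsymbol\theta},\qquad g\in\mathcal V_2.$$

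The optimal directions for $g$ are therefore the maximum points of $|g|$ on $\mathcal S$.

Let $v_1,\dots,v_d$ correspond to the coordinate directions. By the last formula, no two of them are orthogonal. A real linear combination of them restricts to a diagonal quadratic form on $\mathcal S$, so some coordinate direction is optimal for it. Thus $f=v_1+v_2$ has a branch that uses only coordinate directions.

On this branch, if $f_N$ is not a multiple of any $v_i$, then $f_{N+1}$ is non-zero and orthogonal to some $v_j$. So $f_{N+1}$ is again not a multiple of any $v_i$. Hence $f_N\ne0$ for all $N$, although $E_2[f]=0$.

## References

[1] M.E. Davison, *A singular value decomposition for the Radon transform in n-dimensional Euclidean space,* Numer. Funct. Anal. Optim., **3** (1981), pp. 321–340.

[2] R.A. DeVore and V.N. Temlyakov, *Some remarks on greedy algorithms,* Adv. Comput. Math., **5** (1996), pp. 173–187.

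[3] J.H. Friedman and W. Stuetzle, *Projection pursuit regression,* J. Amer. Statist. Assoc., **76** (1981), pp. 817–823.

[4] M. Griebel and P. Oswald, *Greedy and randomized versions of the multiplicative Schwarz method,* Linear Algebra Appl., **437** (2012), pp. 1596–1610.

[5] B.F. Logan and L.A. Shepp, *Optimal reconstruction of a function from its projections,* Duke Math. J., **42** (1975), pp. 645–659.

[6] V.E. Maiorov, *On best approximation by ridge functions,* J. Approx. Theory, **99** (1999), pp. 68–94.

[7] V.E. Maiorov, K.I. Oskolkov and V.N. Temlyakov, *Gridge approximation and Radon compass,* IMI Preprint Series 2000:09, Department of Mathematics, University of South Carolina.

[8] R.B. Marr, *On the reconstruction of a function on a circular domain from a sampling of its line integrals,* J. Math. Anal. Appl., **45** (1974), pp. 357–374.

[9] P.P. Petrushev, *Approximation by ridge functions and neural networks,* SIAM J. Math. Anal., **30** (1998), pp. 155–189.

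[10] F. Rellich, *Darstellung der Eigenwerte von $\Delta u+\lambda u=0$ durch ein Randintegral,* Math. Z., **46** (1940), pp. 635–636.

[11] E.M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces,* Princeton University Press, 1971.

[12] Y. Xu, *Reconstruction from Radon projections and orthogonal expansion on a ball,* arXiv:0705.1984 (2007).
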